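# Tight Iteration Bounds for Link Reversal in Loop-Free Backpressure Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Loop-free backpressure routing confines packets to a directed acyclic graph (DAG) and repairs the DAG by reversing the links that point into overloaded nodes. Rai, Li, Paschos and Modiano proved that finitely many such iterations yield a DAG supporting any feasible single-commodity demand. Their bound on the number of iterations can be exponential in the size of the network, and they conjectured that it is not tight.

We determine the worst case of their algorithm up to a constant factor. As in their theorem, the network is fixed, has no parallel links and carries one commodity, and the overloaded nodes are identified exactly. With $n$ nodes, $m$ links and arbitrary real capacities, the maximum throughput is reached within $m$ iterations from every initial DAG. For integer capacities at most $U$ and a demand equal to a fraction $1-\epsilon\ge 1/2$ of the max-flow, the worst-case number of iterations is
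$$\Theta\Big(\min\big\{\,m,\ n\sqrt{\log 2U},\ n\sqrt{\log(1/\epsilon)}\,\big\}\Big).$$
In particular, it is $\Theta(n^2)$ over all $n$-node networks and $\Theta(n)$ for unit capacities.

## 1. Introduction

Backpressure routing [1] achieves the maximum throughput of a network, but it lets packets circulate and thereby incurs long delays. Rai, Li, Paschos and Modiano [2] remove the loops by running backpressure on an acyclic orientation of the network. When the orientation cannot carry the demand, some queues grow, and all links pointing into the overloaded region are turned around. Each iteration must wait for queues to build up, and part of the demand goes unserved until the last one. The number of iterations is therefore a basic cost of the scheme.

The main theorem of [2] states that this number is finite. Its quantitative form [2, Theorem 4] is the bound $\lceil nf^{\max}/\delta\rceil$, where $f^{\max}$ is the max-flow and $\delta$ is the least positive difference between two sums of link capacities. For unit capacities it gives $nm$, but in general $f^{\max}/\delta$ is not bounded in terms of $n$. The only lower bound in [2] is linear in $n$, and a tighter upper bound is left open. We know of no later improvement of either bound.

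Link reversal originates with Gafni and Bertsekas [3], whose algorithms restore connectivity by reversing links at nodes with no outgoing link. Their running time was analyzed by Busch and Tirthapura [4] and by Charron-Bost, Függer, Welch and Widder [5]. Those analyses do not cover the algorithm of [2], where capacities decide which links turn.

We use several ideas from combinatorial optimization. Strongly polynomial flow algorithms [6, 7] exploit the fact that the flow on a link need not change by more than the remaining error. Galil and Yu [8] and Karger and Levine [9] showed that acyclic flows in graphs without parallel links use few links. We borrow the underlying count of links whose endpoints are close in an ordering of the nodes. Our lower bound uses geometrically decreasing capacities, in the spirit of the quadratically long geometric sequences of Goemans, Gupta and Jaillet [10]. Its shrinking sweeps resemble the classical quadratic execution of full reversal.

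Our contributions, all for the unmodified single-commodity algorithm with exact overload detection, are the following.

- We show that $m$ iterations suffice for all capacities and all initial DAGs (Theorem 1).
- We show that $O(n\sqrt{\log(2/\epsilon)})$ iterations suffice to reach a fraction $1-\epsilon$ of the max-flow. The factor $f^{\max}/\delta$ in the earlier bound can be replaced by $O(\sqrt{\log(2f^{\max}/\delta)})$ (Theorem 2).
- We construct matching lower bounds, which settle the worst case jointly in the number of nodes, the number of links, the capacity range and the load (Theorem 3).

## 2. System Model and Definitions

### 2.1 Network model

The network is an undirected graph $G=(N,E)$ without parallel links, with $n=|N|$ and $m=|E|$. Every link has a positive real capacity. Traffic enters at the source $s$ at rate $\lambda$ and is destined for $d\ne s$. The max-flow from $s$ to $d$ in $G$ is $f^{\max}$. Logarithms are to base 2, and $z^+=\max\{z,0\}$.

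A link $\{u,v\}$ has two *arcs*, $e=(u,v)$ and $\bar e=(v,u)$. Both have the capacity $c_e$ of the link. A DAG $D_k=(N,E_k)$ contains one arc of every link, and we write $f_k$ for its max-flow.

A *cut* is a node set $X$ with $s\in X$ and $d\notin X$. Its capacity $\operatorname{cap}_k(X)$ is the total capacity of the arcs of $E_k$ leaving $X$. One min-cut of $D_k$ is contained in all the others. This *smallest min-cut*, denoted $A_k$, consists of the nodes reachable from $s$ in the residual graph of any maximum flow of $D_k$. See [11] for the standard facts about flows that we use.

### 2.2 Link reversal

In [2], a node is *overloaded* if its queue grows under the lexicographically smallest feasible vector of queue growth rates. We need only the following description of these nodes.

**Lemma 1 ([2, Section 3.2 and Lemma 6]).** *If $\lambda\le f_k$, no node is overloaded in $D_k$. If $\lambda>f_k$, the set of overloaded nodes is $A_k$.*

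The link-reversal algorithm of [2] therefore takes the following form.

> **Algorithm 1.** Start from any DAG $D_0$. For $k=0,1,\dots$:
> 1. Stop if $f_k\ge\lambda$ or if no arc of $E_k$ enters $A_k$.
> 2. Otherwise, obtain $D_{k+1}$ by reversing all arcs of $E_k$ that enter $A_k$.

We call step 2 *iteration $k$*. The graph $D_{k+1}$ is acyclic, because no arc of it enters $A_k$ and both sides of the cut are unchanged.

Define the *gap* $g_k=f^{\max}-f_k$. If $g_k>0$, some arc enters $A_k$, since otherwise $G$ would have a cut of capacity $f_k<f^{\max}$. The rate $\lambda$ only determines where the sequence $D_0,D_1,\dots$ ends. For $0\le\epsilon<1$, the number of iterations at rate $\lambda=(1-\epsilon)f^{\max}$ is thus
$$K(\epsilon)=\min\{k: g_k\le\epsilon f^{\max}\}.$$
We write $K=K(0)$.

### 2.3 Flow equations

A *rate vector* is a real function $x$ on the arcs with $x(\bar e)=-x(e)$. It is *admissible* if $x(e)\le c_e$ for all arcs, and it *fits* $D_k$ if $0\le x(e)\le c_e$ for all $e\in E_k$. It is a *flow of value $f$* if it is conserved at all nodes except $s$ and $d$ and its net outflow from $s$ is $f$. For an arc set $Y$, let $x(Y)=\sum_{e\in Y}x(e)$.

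For $\phi:N\to\mathbb R$ and $e=(u,v)$, put
$$\nabla\phi(e)=\phi(u)-\phi(v),\qquad \langle x,\phi\rangle=\sum_{\{u,v\}\in E}x(u,v)\,\big(\phi(u)-\phi(v)\big).$$
A flow of value $f$ satisfies $\langle x,\phi\rangle=f\,(\phi(s)-\phi(d))$.

A *path mixture* is a convex combination $y=\sum_P\alpha_P\mathbf 1_P$ of indicators of the arc sets of simple $s$–$d$ paths. It satisfies
$$0\le y\le1,\qquad \|y\|:=\sum_e y(e)\le n-1,\qquad \sum_e y(e)\nabla\phi(e)=\phi(s)-\phi(d). \tag{1}$$
A nonnegative function $w$ on the arcs defines the rate vector $\vec w(e)=w(e)-w(\bar e)$.

We use flow decomposition in the following form. Let $x$ and $x'$ be flows, where the value of $x'$ exceeds that of $x$ by $g>0$. Cancel the cycles of $x'-x$ and decompose the rest into paths. This gives a path mixture $y$ with acyclic support such that
$$g\,y(e)\le\big(x'(e)-x(e)\big)^+\quad\text{for all arcs } e. \tag{2}$$
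Consequently, if $0\le w\le y$, then $x+g\vec w$ lies between $x$ and $x'$ on every arc.

## 3. A Capacity-Independent Bound

The idea of this section is to measure every reversal against one maximum flow of $G$. We choose this flow so that it is small on the links that are reversed late.

### 3.1 A reference flow

The arcs leading from $A_k$ to its complement form two sets. The set $C_k$ contains those that belong to $E_k$, so its total capacity is $f_k$. The set $R_k$ contains the others, which are the arcs created by iteration $k$.

**Lemma 2.** *Let $J\ge1$ and suppose that $g_k>0$ for all $k<J$. Then $g_0\ge g_1\ge\dots\ge g_J$, and $G$ has a maximum flow $x^*$ such that*
$$|x^*(e)|\le g_k\quad\text{for all } k<J \text{ and } e\in R_k. \tag{3}$$

*Proof.* A maximum flow of $D_k$ vanishes on the arcs entering a min-cut. It therefore vanishes on $R_k$ and fits $D_{k+1}$. Hence $f_{k+1}\ge f_k$.

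Start with any maximum flow $x_0$ of $D_0$. If $f_{k+1}=f_k$, let $x_{k+1}=x_k$. Otherwise apply (2) to $x_k$ and a maximum flow of $D_{k+1}$, and let $x_{k+1}=x_k+(f_{k+1}-f_k)\vec y$. In both cases $x_{k+1}$ is a maximum flow of $D_{k+1}$ that differs from $x_k$ by at most $f_{k+1}-f_k$ on each arc.

In the same way, obtain a maximum flow $x^*$ of $G$ that differs from $x_{J-1}$ by at most $g_{J-1}$ on each arc. Summing the differences gives $|x^*(e)-x_k(e)|\le g_k$. Since $x_k$ vanishes on $R_k$, (3) follows. ∎

### 3.2 Accounting for the reversals

For an interval $W=[j,j')$ of iterations, define
$$\pi_W(u)=\#\{k\in W:u\in A_k\},\qquad \sigma_W(e)=\#\{k\in W:e\in C_k\}.$$
Thus $\pi_W(s)=|W|$ and $\pi_W(d)=0$. The next lemma relates these counts to the net change of the orientation.

**Lemma 3.** *Every rate vector $x$ satisfies*
$$x(E_{j'}\setminus E_j)=\langle x,\pi_W\rangle-\sum_{k\in W}f_k+\sum_e\sigma_W(e)\big(c_e-x(e)\big), \tag{4}$$
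*and every arc $e$ satisfies*
$$\big|\nabla\pi_W(e)-\sigma_W(e)+\sigma_W(\bar e)\big|\le1. \tag{5}$$

*Proof.* We have $\langle x,\mathbf 1_{A_k}\rangle=x(C_k)+x(R_k)$, so
$$x(R_k)=\langle x,\mathbf 1_{A_k}\rangle-f_k+\sum_{e\in C_k}\big(c_e-x(e)\big).$$
Successive reversals of a link alternate in direction, and $x(\bar e)=-x(e)$. Hence $\sum_{k\in W}x(R_k)=x(E_{j'}\setminus E_j)$, which gives (4).

The quantity inside the absolute value in (5) equals $\#\{k\in W:e\in R_k\}-\#\{k\in W:\bar e\in R_k\}$. By the same alternation, it lies in $\{-1,0,1\}$. ∎

**Theorem 1.** *For arbitrary positive real capacities and every initial DAG, $K\le m$. In particular, if $\lambda\le f^{\max}$, Algorithm 1 finds a DAG that supports $\lambda$ within $m$ iterations.*

*Proof.* Suppose that $g_k>0$ for all $k<J$, where $J\ge 1$, and take $x^*$ from Lemma 2. Equation (4) with $W=\{k\}$ gives $x^*(R_k)\ge g_k$. Therefore
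$$J\le\sum_{k<J}\frac{x^*(R_k)}{g_k}.$$
Consider a link that is reversed in iterations $k_1<\dots<k_l<J$, and let $e$ be its arc in $R_{k_l}$. Its contribution to the right side is
$$x^*(e)\left(\frac1{g_{k_l}}-\frac1{g_{k_{l-1}}}+\dots\pm\frac1{g_{k_1}}\right).$$
The terms in parentheses alternate in sign and do not increase in absolute value. Their sum thus lies in $[0,1/g_{k_l}]$. By (3), the link contributes at most 1. Hence $J\le m$. ∎

### 3.3 Arrivals outside the stability region

When the demand is infeasible, the algorithm may continue briefly after the throughput has become maximal.

**Corollary 1.** *If $\lambda>f^{\max}$, Algorithm 1 reaches throughput $f^{\max}$ after $K\le m$ iterations. It keeps this throughput and stops after at most $n-2$ further iterations.*

*Proof.* Suppose that $f_k=f^{\max}$ and iteration $k$ takes place. A maximum flow of $D_k$ is then a maximum flow of $D_{k+1}$. In its new residual graph, all nodes of $A_k$ remain reachable from $s$, and the heads of the arcs in $R_k$ become reachable. So $A_{k+1}\supsetneq A_k$. Since $1\le|A_k|\le n-1$, this happens at most $n-2$ times. ∎

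## 4. Rate of Convergence

We now show that the gap can be halved $L$ times in $O(n\sqrt L)$ iterations. Assume $K\ge1$, and fix $x^*$ from Lemma 2 with $J=K$. For each $j<K$, fix a maximum flow $x_j$ of $D_j$. Let $y_j$ be the path mixture given by (2) for $x_j$ and $x^*$.

If $0\le w\le y_j$, the vector $x=x_j+g_j\vec w$ lies between $x_j$ and $x^*$, so it is admissible. Since $x_j(e)\le0$ for $e\notin E_j$, it also satisfies
$$x(e)^+\le\min\{g_jw(e),\,|x^*(e)|\}\quad\text{for all } e\notin E_j. \tag{6}$$

### 4.1 Phases

The next lemma bounds the sum of all future gaps. It also shows that later cuts seldom saturate a link against the direction of $y_j$.

**Lemma 4.** *For $j<K$ and $W=[j,K)$,*
$$\sum_{k\in W}\frac{g_k}{g_j}+\sum_e y_j(e)\,\sigma_W(\bar e)\le\|y_j\|\le n-1.$$

*Proof.* Apply (4) to $x=x_j+g_j\vec y_j$, which is an admissible flow of value $f^{\max}$. By (6), the left side is at most $g_j\|y_j\|$. The first two terms on the right add up to $\sum_{k\in W}g_k$.

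It remains to check that $c_e-x(\bar e)\ge g_jy_j(e)$ for every arc $e$. If $y_j(e)=0$, this is admissibility. Otherwise $y_j(\bar e)=0$, and $x(\bar e)=x_j(\bar e)-g_jy_j(e)\le c_e-g_jy_j(e)$. ∎

Divide the iterations $0,\dots,K-1$ into *phases* $W_p=[j_p,j_{p+1})$. Here $j_1=0$, and $j_{p+1}$ is the first $k>j_p$ with $g_k\le g_{j_p}/2$. All $k\in W_p$ have $g_k>g_{j_p}/2$, so Lemma 4 gives
$$|W_p|\le2\|y_{j_p}\|\le2(n-1). \tag{7}$$
This already proves geometric convergence. To go further, we show that most phases in a long run are much shorter than (7) allows.

### 4.2 Charging phases to links

Write $\pi_p=\pi_{W_p}$. A *level* of phase $p$ is the set of all nodes with a given value of $\pi_p$. We charge the length of a phase to arcs that are spread over its levels.

**Lemma 5.** *There are nonnegative weights $\theta_p$ on the arcs, one function for each phase $p$, with the following properties.*

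1. *$\sum_e\theta_p(e)\ge|W_p|/2$.*
2. *$\theta_p\le y_{j_p}$.*
3. *The arcs with an endpoint in a given level of phase $p$ have total $\theta_p$-weight at most 2.*
4. *$\sum_p\big(\theta_p(e)+\theta_p(\bar e)\big)\le2$ for every arc $e$.*

*Proof.* Let $j=j_p$, $j'=j_{p+1}$ and $y_j=\sum_P\alpha_P\mathbf 1_P$. Replacing each node of a path $P$ by its level gives a walk from the level of $s$ to the level of $d$. Delete closed subwalks, including loops, until no level repeats. Let $P'\subseteq P$ be the set of remaining arcs. At most two arcs of $P'$ touch any level, and $\sum_{e\in P'}\nabla\pi_p(e)=|W_p|$.

Put $w=\sum_P\alpha_P\mathbf 1_{P'}\le y_j$ and $x=x_j+g_j\vec w$. The vector $x$ need not be a flow. However, it is admissible and satisfies $\langle x,\pi_p\rangle=(f_j+g_j)|W_p|=f^{\max}|W_p|$. Hence (4) yields
$$x(E_{j'}\setminus E_j)\ge\sum_{k\in W_p}g_k\ge g_j|W_p|/2.$$
Define $\theta_p(e)=x(e)^+/g_j$ for $e\in E_{j'}\setminus E_j$, and $\theta_p(e)=0$ otherwise. Property 1 follows from the last display. By (6) we have $\theta_p\le w$, which gives properties 2 and 3.

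For property 4, consider a link that receives positive weight, and let $q$ be the last phase in which it does. The link is reversed during phase $q$, so $|x^*(e)|\le g_{j_q}$ by (3). In a phase $p\le q$, at most one of its arcs receives weight. By (6), that weight is at most $g_{j_q}/g_{j_p}\le2^{p-q}$. These bounds sum to at most 2. ∎

For a node set $S$ and a set $I$ of consecutive phases, define
$$\Gamma(S,I)=\sum_{p\in I}\ \sum_{e=(u,v):\,u,v\in S}\theta_p(e).$$
The next lemma is the main step. It assigns each node to either the earlier or the later part of a time interval, and loses little weight in doing so.

**Lemma 6.** *Let $I$ consist of at most $L$ consecutive phases $I^-$, followed by at most $L$ consecutive phases $I^+$, where $L\ge1$. Every $S\subseteq N$ can be partitioned into sets $S^-$ and $S^+$ such that*
$$\Gamma(S,I)\le\Gamma(S^-,I^-)+\Gamma(S^+,I^+)+60\,n^{1/4}|S|^{3/4}L^{1/2}.$$

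*Proof.* See Appendix A. ∎

**Lemma 7.** *Any $L$ consecutive phases contain at most $800\,n\sqrt L$ iterations.*

*Proof.* We first show by induction that, for every power of two $L$, every $S$, and every set $I$ of at most $L$ consecutive phases,
$$\Gamma(S,I)\le270\,n^{1/4}|S|^{3/4}L^{1/2}. \tag{8}$$
For $L=1$, each node touches weight at most 2 by property 3, so $\Gamma(S,I)\le|S|$.

To pass from $L$ to $2L$, apply Lemma 6. Concavity gives $|S^-|^{3/4}+|S^+|^{3/4}\le2^{1/4}|S|^{3/4}$. Since $270\cdot2^{1/4}+60\le270\sqrt2$, (8) holds for $2L$.

For general $L$, round up to a power of two and take $S=N$. By property 1, the number of iterations is at most $2\Gamma(N,I)\le540\,n\sqrt{2L}\le800\,n\sqrt L$. ∎

### 4.3 Iteration bounds

**Theorem 2.** *The following bounds hold for every initial DAG.*

1. *For real capacities and $0<\epsilon<1$, we have $K(\epsilon)\le800\,n\sqrt{\lceil\log(1/\epsilon)\rceil}$.*
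2. *Let $\delta$ be the least positive difference between the total capacities of two sets of links. If $f^{\max}>0$, then $K\le800\,n\sqrt{\log(2f^{\max}/\delta)}$.*
3. *For integer capacities at most $U$, we have $K\le21n+800\,n\sqrt{\lceil\log U\rceil}$.*

*Proof.* After $L$ phases the gap is at most $2^{-L}f^{\max}$, so Lemma 7 gives the first claim. Every positive gap is at least $\delta$. There are thus at most $\log(2f^{\max}/\delta)$ phases, which gives the second claim.

For the third claim, consider a phase $p$ whose first iteration $j=j_p$ has $g_j\ge U$. Put $t=\sqrt{g_j/U}$. By (2), $y_j\le2U/g_j=2/t^2$. The support of $y_j$ is acyclic, so some bijection $\phi:N\to\{1,\dots,n\}$ has $\nabla\phi>0$ on it.

By (1), the arcs with $\nabla\phi>t$ have total $y_j$-weight at most $n/t$. At most $nt$ arcs have $0<\nabla\phi\le t$. Hence $\|y_j\|\le3n/t$, and (7) gives $|W_p|\le6n\sqrt{U/g_j}$.

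The starting gap falls by a factor of at least two from phase to phase. The phases with $g_{j_p}\ge U$ therefore contain at most $6n/(1-2^{-1/2})\le21n$ iterations in total. The remaining phases have $1\le g_{j_p}<U$, so there are at most $\lceil\log U\rceil$ of them. Lemma 7 completes the proof. ∎

The proofs of Theorems 1 and 2 use only that $A_k$ is a min-cut of $D_k$. These theorems therefore also bound the number of detection periods of the distributed algorithm LFBP of [2], provided that every period marks a min-cut. They do not bound the length of a period.

## 5. Networks with Slow Convergence

We now build networks in which the algorithm repeatedly undoes its own work.

### 5.1 The basic network

Fix $r\ge2$ and let $M=r(r-1)/2$. Number the pairs $(i,j)$ with $1\le i<j\le r$ from $0$ to $M-1$ in the order
$$(1,r),(1,r-1),\dots,(1,2),\quad(2,r),\dots,(2,3),\quad\dots,\quad(r-1,r).$$
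Let $(i_k,j_k)$ be pair number $k$, and let $\omega_k=8^{M-1-k}$.

The network $H_r$ has nodes $s,d,a_1,\dots,a_r,b_1,\dots,b_r$. We list its links together with a target orientation $D^*$.

- *Light links.* Pair number $k$, say $(i,j)$, has the arcs $(a_i,a_j)$ and $(b_j,b_i)$, each of capacity $\omega_k$.
- *Heavy links.* For all $i\ne j$ there is an arc $(a_i,b_j)$ of capacity $8^M$.
- *Terminal links.* For all $i$ there are arcs $(s,a_i)$ and $(b_i,d)$. Their capacities are chosen so that incoming and outgoing capacity in $D^*$ are equal at $a_i$ and at $b_i$.

The light links have total capacity less than $8^M$, so the terminal capacities are positive integers. The network has $2r+2$ nodes and $2r^2$ links.

Saturating every arc of $D^*$ gives a flow, and this flow is maximum because it saturates all links at $s$. Its value is the total heavy capacity, so
$$f^{\max}=F:=2M\cdot8^M\le16^M\le2^{2r^2}. \tag{9}$$
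No capacity exceeds $F$.

Call a link *right* if it is directed as in $D^*$, and *wrong* otherwise. Call a pair right or wrong if both of its links are. In the initial orientation $D_0$, exactly the light links are wrong. This is a DAG, with topological order $s,a_r,\dots,a_1,b_1,\dots,b_r,d$.

**Lemma 8.** *On $H_r$, for $0\le k<M$, we have $g_k\ge1$, and the unique min-cut of $D_k$ is $X_{j_k}$, where*
$$X_j=\{s,b_j\}\cup\{a_l:l\ne j\}.$$
*Only light links are reversed, and $D_M=D^*$.*

*Proof.* The arcs of $D^*$ entering $X_j$ are exactly those of the pairs $(j,l)$ with $l>j$. The light arcs of $D^*$ leaving $X_j$ are those of the pairs $(l,j)$ with $l<j$. So an iteration with cut $X_j$ makes the pairs $(j,l)$ wrong and the pairs $(l,j)$ right. It leaves the other pairs unchanged and keeps the heavy and terminal links right.

Suppose inductively that every iteration $k'<k$ used the cut $X_{j_{k'}}$. Each pair $k'<k$ became right in iteration $k'$. Only the cut $X_{i_{k'}}$ can make it wrong again, and every later cut has an index greater than $i_{k'}$. Thus all pairs before $k$ are right in $D_k$. For $k=M$ this gives $D_M=D^*$.

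Let $k<M$ and $(i,j)=(i_k,j_k)$. We claim that pair $k$ is wrong in $D_k$. If $i=1$, neither $X_i$ nor $X_j$ has been used, so the pair is still as in $D_0$. If $i>1$, the iteration of the pair $(i-1,i)$ used $X_i$ and made it wrong. Only cuts $X_l$ with $l>j$ have been used since then, which proves the claim.

For any cut $X$, the capacity leaving $X$ in $D^*$ minus the capacity entering it equals $F$. Hence $\operatorname{cap}_k(X)-F$ is a sum over the links crossing $X$, in which a link of capacity $c$ contributes as follows.

| | right in $D_k$ | wrong in $D_k$ |
|---|---|---|
| its arc in $D^*$ leaves $X$ | $0$ | $-c$ |
| its arc in $D^*$ enters $X$ | $c$ | $2c$ |

The pairs after $k$ have total capacity $\Lambda<2\omega_k/7$. Both $D^*$-arcs of pair $k$ leave $X_j$, and all $D^*$-arcs entering $X_j$ belong to later pairs. Therefore
$$\operatorname{cap}_k(X_j)-F\le-2\omega_k+2\Lambda<-\tfrac{10}7\omega_k.$$
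In particular, $g_k\ge1$.

Now let $X$ be a min-cut. If a $D^*$-arc of pair $k$ failed to leave $X$, we would have $\operatorname{cap}_k(X)-F\ge-\omega_k-\Lambda>-\frac97\omega_k$. If a heavy arc entered $X$, we would have $\operatorname{cap}_k(X)-F\ge8^M-2\omega_k-\Lambda>0$. Both contradict minimality.

Thus $a_j\notin X$, $b_j\in X$, and no heavy arc enters $X$. For each $l\ne j$, the heavy arcs $(a_l,b_j)$ and $(a_j,b_l)$ then force $a_l\in X$ and $b_l\notin X$. So $X=X_j$. ∎

### 5.2 Copies in series

To obtain sparser networks with smaller capacities, place $t$ copies of $H_r$ in series. Identify the destination of each copy with the source of the next, and start each copy in its orientation $D_0$. The resulting network $H_{r,t}$ has $t(2r+1)+1$ nodes, $2tr^2$ links and max-flow $F$.

**Lemma 9.** *On $H_{r,t}$ we have $K=tM$, and $g_k\ge1$ for all $k<tM$.*

*Proof.* We show that each iteration advances exactly one copy by one step of Lemma 8. The max-flow of the chain is the least max-flow of a copy. Suppose it is below $F$, and call the first copy attaining it *active*.

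Let $Y$ consist of the unique min-cut of the active copy and all nodes of earlier copies. This is a min-cut of the chain, so $A_k\subseteq Y$. The set $A_k$ contains the source of the active copy. Otherwise it would induce a cut of an earlier copy, whose capacity is too large.

Hence $A_k$ induces a cut of the active copy. By minimality this is the unique min-cut of that copy, and no arc of an earlier copy leaves $A_k$. Every node is reachable from $s$ along terminal and heavy arcs, so $A_k=Y$.

Only the active copy changes, and it changes as in Lemma 8. The gap is at least 1 until all copies have completed their $M$ steps, and then it is 0. ∎

## 6. Complexity Analysis

We can now determine the worst case. In the following statement, a term with $U=\infty$ or $\epsilon=0$ is read as infinite.

**Theorem 3.** *Let $n\ge2$, $n-1\le m\le\binom n2$, $U\in\{1,2,\dots\}\cup\{\infty\}$ and $0\le\epsilon\le1/2$. Put*
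$$B=\min\big\{m,\ n\sqrt{\log2U},\ n\sqrt{\log(1/\epsilon)}\big\}.$$
*Consider all networks with at most $n$ nodes, at most $m$ links and integer capacities at most $U$, with all initial DAGs. The largest number of iterations of Algorithm 1 at rate $\lambda=(1-\epsilon)f^{\max}$ lies between $B/60$ and $1200B$. For $U=\infty$, the same holds when real capacities are allowed.*

*Proof.* The upper bound follows from Theorems 1 and 2, using $K(\epsilon)\le K$, $\lceil\log U\rceil\le\log2U$ and $\lceil\log(1/\epsilon)\rceil\le2\log(1/\epsilon)$.

For the lower bound, let $\rho=B/n$, so that $\rho\le(n-1)/2$. If $\rho<4$, use the example of [2]: a line of $n$ nodes from $s$ to $d$, with unit capacities and all links directed toward $s$. Each iteration reverses one link, and the throughput is zero until all have been reversed. This takes $n-1\ge B/8$ iterations.

If $\rho\ge4$, use $H_{r,t}$ with
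$$r=\lfloor\rho/2\rfloor,\qquad t=\lfloor(n-1)/(2r+1)\rfloor.$$
Then $r\ge\max\{2,\rho/3\}$ and $t\ge1$. Also $2t\ge t+1\ge n/(2r+1)$, so $t\ge n/(5r)$.

The network has at most $n$ nodes and $2tr^2\le nr\le m$ links. By (9),
$$2F\le2^{\rho^2}\le\min\{2U,1/\epsilon\}.$$
So all capacities are at most $U$, and $\epsilon F<1$. Lemma 9 now gives
$$K(\epsilon)=\frac{t\,r(r-1)}2\ge\frac{n(r-1)}{10}\ge\frac{nr}{20}\ge\frac B{60}.\qquad∎$$

**Corollary 2.** *Over networks with at most $n$ nodes, the worst-case number of iterations needed to reach $f^{\max}$ is $\Theta(n^2)$ for arbitrary capacities, $\Theta(n\sqrt{\log n})$ for integer capacities at most $n^c$ with fixed $c>0$, and $\Theta(n)$ for unit capacities.*

*Proof.* Take $\epsilon=0$ and $m=\binom n2$ in Theorem 3. ∎

## 7. Conclusion

For one commodity in a fixed network with exact overload detection, the link-reversal algorithm reaches the maximum throughput in at most as many iterations as there are links. Theorem 3 gives the worst case up to a constant factor and confirms the conjecture of [2] that the earlier bounds are not tight. Quadratic behavior does occur, but it requires a load exponentially close to capacity and, for integer capacities, exponentially large values. We have not optimized the constants in Theorems 2 and 3. Bounding the time needed to detect each cut, and treating several commodities, are natural next questions.

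## References

[1] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 37(12), 1992.

[2] A. Rai, C.-p. Li, G. Paschos and E. Modiano. Loop-free backpressure routing using link-reversal algorithms. *Proc. ACM MobiHoc*, 87–96, 2015. Statement numbers refer to arXiv:1503.06857.

[3] E. Gafni and D. Bertsekas. Distributed algorithms for generating loop-free routes in networks with frequently changing topology. *IEEE Trans. Communications*, 29(1), 1981.

[4] C. Busch and S. Tirthapura. Analysis of link reversal routing algorithms. *SIAM J. Computing*, 35(2):305–326, 2005.

[5] B. Charron-Bost, M. Függer, J. L. Welch and J. Widder. Time complexity of link reversal routing. *ACM Trans. Algorithms*, 11(3), 2015.

[6] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5(3), 1985.

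[7] J. B. Orlin. Max flows in $O(nm)$ time, or better. *Proc. ACM STOC*, 765–774, 2013.

[8] Z. Galil and X. Yu. Short length versions of Menger's theorem. *Proc. ACM STOC*, 1995.

[9] D. R. Karger and M. S. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. *Proc. ACM STOC*, 1998.

[10] M. X. Goemans, S. Gupta and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. *Proc. IPCO*, 2017.

[11] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

## Appendix A. Proof of Lemma 6

We may assume that $\nu=|S|\ge1$. Put
$$h=\big\lceil\sqrt{n/\nu}\,\big\rceil,\qquad\kappa=\big\lceil\sqrt{hL}\,\big\rceil,\qquad T=h\kappa.$$
Then
$$n\le\nu h^2,\qquad hL\le\kappa^2,\qquad\kappa\le2\sqrt2\,(n/\nu)^{1/4}L^{1/2}. \tag{10}$$

Two nodes $u,v$ are *close* in phase $p$ if $|\pi_p(u)-\pi_p(v)|\le h$. A node of $S$ is *isolated* in phase $p$ if at most $\kappa$ nodes of $S$ are close to it. Let $S^+$ be the set of nodes of $S$ that are isolated in at least $2\kappa$ phases of $I^+$, and let $S^-=S\setminus S^+$.

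The difference $\Gamma(S,I)-\Gamma(S^-,I^-)-\Gamma(S^+,I^+)$ consists of two kinds of weight on arcs inside $S$:

- weight from $I^+$ on arcs with an endpoint in $S^-$;
- weight from $I^-$ on arcs with an endpoint in $S^+$.

Step 1 bounds the first kind, and Steps 2 and 3 bound the second. Properties 1–4 are those of Lemma 5.

**Step 1: later weight at $S^-$.** By property 3, a node touches weight at most 2 in each phase. Over the phases of $I^+$ in which they are isolated, the nodes of $S^-$ thus touch weight at most $4\nu\kappa$ in total.

Fix a phase $p$. If a node $u\in S$ is not isolated, more than $\kappa$ nodes of $S$ have their $\pi_p$-value within $h$ of the integer $\pi_p(u)$. Each value lies within $h$ of exactly $2h+1\le3h$ integers. So at most $3h\nu/\kappa$ levels contain a non-isolated node of $S$. By property 3, these levels touch weight at most $6h\nu/\kappa$. Summing over $I^+$ and using (10) gives at most $6\nu\kappa$.

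The first kind of weight is therefore at most $10\nu\kappa$.

**Step 2: earlier weight on quiet links at $S^+$.** Let $W$ be the interval of all iterations in $I^+$. Call a link with arcs $e,\bar e$ *busy* if $\sigma_W(e)+\sigma_W(\bar e)\ge T$, and *quiet* otherwise.

By (5), each phase of $I^+$ in which the endpoints are not close adds at least $h$ to this sum. The endpoints of a quiet link thus fail to be close in fewer than $\kappa$ phases of $I^+$.

For $u\in S^+$, fix $2\kappa$ phases of $I^+$ in which $u$ is isolated. There are at most $2\kappa^2$ pairs $(p,v)$ such that $p$ is one of these phases and $v\in S$ is close to $u$ in phase $p$. Each node $v\in S$ joined to $u$ by a quiet link occurs in more than $\kappa$ of these pairs. So $u$ has at most $2\kappa$ quiet links inside $S$.

By property 4, the quiet links inside $S$ with an endpoint in $S^+$ have total weight at most $4\nu\kappa$.

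**Step 3: earlier weight on busy links.** Sort $S$ by $\pi_W$, breaking ties arbitrarily. Call a link inside $S$ *short* if the positions of its endpoints differ by less than $\kappa$, and *long* otherwise. There are at most $\nu\kappa$ short links. By property 4, their total weight is at most $2\nu\kappa$.

It remains to treat the long busy links. Mark the values of $\pi_W$ at positions $\kappa,2\kappa,\dots$ of the sorted list. There are at most $\nu/\kappa$ marks. For every long link, the closed interval between the values of its endpoints contains a mark.

Let $Z\subseteq\mathbb R$ be the union of the intervals of radius $T$ centered at the marks. For every $u\in N$, let $\phi(u)$ be the length of $Z\cap(-\infty,\pi_W(u)]$. Then
$$\phi(s)-\phi(d)\le2T\nu/\kappa.$$
Every arc satisfies $\nabla\phi(e)\ge\min\{0,\nabla\pi_W(e)\}$, because $\phi$ is a nondecreasing 1-Lipschitz function of $\pi_W$.

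An arc of a long link satisfies the stronger bound $\nabla\phi(e)\ge\min\{T,\nabla\pi_W(e)\}$. If $\nabla\pi_W(e)<0$, this is the previous bound. Otherwise it holds because an interval of length $\Delta$ containing a mark meets $Z$ in length at least $\min\{T,\Delta\}$.

Define
$$\gamma(e)=\nabla\phi(e)+2\sigma_W(\bar e)+1.$$
By (5), $\nabla\pi_W(e)\ge\sigma_W(e)-\sigma_W(\bar e)-1$. Hence $\gamma(e)\ge0$ for all arcs. For an arc of a busy link, the same inequality gives $\nabla\pi_W(e)\ge T-2\sigma_W(\bar e)-1$. Hence $\gamma(e)\ge T$ on both arcs of every long busy link.

Fix $p\in I^-$ and let $y=y_{j_p}$. Since $W\subseteq[j_p,K)$, Lemma 4 gives $\sum_e y(e)\sigma_W(\bar e)\le n-1$. Together with (1), this yields
$$\sum_e y(e)\gamma(e)\le\frac{2T\nu}{\kappa}+3n.$$
By property 2 and (10), the $\theta_p$-weight of the long busy links is at most
$$\frac{2\nu}\kappa+\frac{3n}{h\kappa}\le\frac{5\nu h}\kappa.$$
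Summing over $I^-$ and using (10) again gives at most $5\nu\kappa$.

The three steps account for a total of at most $(10+4+2+5)\nu\kappa=21\nu\kappa$. By (10), this is at most $60\,n^{1/4}\nu^{3/4}L^{1/2}$. ∎
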